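\documentclass[3p,final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand*{\abs}[1]{\left|#1\right|}
\DeclareMathOperator{\var}{Var}

\begin{document}
\begin{frontmatter}

\title{Testing the drift sign of a fractional Ornstein--Uhlenbeck process:\\ a short proof of unbiasedness and consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kukush, Mishura and Ralchenko constructed a test of the drift sign of a fractional Ornstein--Uhlenbeck process. They proved that it is unbiased and consistent for every Hurst index $H\in(0,1)$, and found its power. We give a short, self-contained proof of this theorem. We express the observation through an average of the noise over a truncated exponential time. Unbiasedness and consistency then follow from two elementary bounds on the covariance of the noise, without computing the variance of the process. The same representation gives the power formula and an exponential bound on the type~II error.
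\end{abstract}

\end{frontmatter}

\section{Introduction}

Fix $H\in(0,1)$. Throughout, $B=\{B_t,t\ge0\}$ is a fractional Brownian motion with continuous paths. Thus $B$ is Gaussian with mean zero, and
\[
R(s,u):=\E B_sB_u=\tfrac12\left(s^{2H}+u^{2H}-\abs{s-u}^{2H}\right).
\]
The \emph{fractional Ornstein--Uhlenbeck process}~\cite{CKM} with known initial value $x_0\in\R$ and unknown drift $\theta\in\R$ solves $X_t=x_0+\theta\int_0^tX_s\,ds+B_t$. Variation of constants, applied to $X-B$, gives
\begin{equation}\label{eq:solution}
X_t=x_0e^{\theta t}+\theta e^{\theta t}\int_0^te^{-\theta s}B_s\,ds+B_t.
\end{equation}

Different estimators of $\theta$ are used when $\theta<0$ (see \cite{HN,HNZ}) and when $\theta>0$ (see \cite{BESO,EEO}), so one needs to decide on the sign. For $H\ge1/2$, tests based on a whole trajectory were given by Moers~\cite{Moers} and Tanaka~\cite{Tanaka}. Kukush, Mishura and Ralchenko~\cite{KMR} found a test of $H_0\colon\theta\le0$ against $H_1\colon\theta>0$ that needs one value $X_t$ and works for all $H$. Their main result \cite[Theorem~2.7]{KMR} states that this test is unbiased and consistent, and gives its power. (We refer to the arXiv version of \cite{KMR} throughout.)

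Theirs is the only proof of this theorem that we know. It computes $\var X_t$ by expanding the square of \eqref{eq:solution} and reducing the resulting double integrals. Unbiasedness is obtained by differentiating the distribution function of the statistic in $\theta$. Consistency is deduced from the asymptotics of the variance and of the critical value.

Here we read \eqref{eq:solution} as an average of the noise against a \emph{probability} measure. The standard deviation of $X_t$ is then $w$ for the drift $-\lambda<0$ and $W=e^{\lambda t}w$ for the drift $\lambda$, where $w^2$ is an average of $R$. Since $0<R\le t^{2H}$ on $(0,t]^2$, we have
\[
w\le t^H<W.
\]
This inequality gives unbiasedness, and the positivity of $R$ also gives consistency. Neither step uses the value of the variance, its derivative in $\theta$ or its limit. The variance is needed only to write down the power, and it reduces to the probability that one truncated exponential variable exceeds another by a given amount.

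Some ingredients have been used before. Barndorff-Nielsen and Basse-O'Connor \cite[Eq.~(2.3) and Prop.~2.4]{BNBO} wrote the \emph{stationary} solution of a Langevin equation as an exponential average of the increments of the noise and found its variance; see also \cite[Theorem~3.1]{ES}. Our formula \eqref{eq:average} is a finite-time version for both signs of $\theta$. The monotonicity of the Gaussian measure of a shifted interval is the simplest case of Anderson's inequality~\cite{Anderson}, and the stochastic ordering of absolute values of normal variables was characterized by Horn~\cite{Horn}. The tests, the variance formula and its symmetry \eqref{eq:reflection} appear in~\cite{KMR}. None of these results is assumed below.

Section~\ref{sec:test} describes the test and proves the main theorem, Theorem~\ref{th:main}. It ends with the companion result \cite[Theorem~2.10]{KMR}, whose proof is omitted in that paper. The variance is evaluated in the Appendix. We do not discuss the estimators of \cite[Section~3]{KMR}.

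\section{Testing the sign of the drift}\label{sec:test}

\subsection{Test statistic}

We keep the notation of \cite{KMR}. With $\log^+y=\log\max(y,1)$, the statistic is
\begin{equation}\label{eq:Z}
Z(t)=\frac{\log^+\log\abs{X_t}}{\log t},\quad t>1,
\qquad\text{so that}\qquad e^{t^{Z(t)}}=\max(\abs{X_t},e).
\end{equation}
Let $N$ be a standard normal variable, with distribution function $\Phi$ and density $\varphi$. For $m\in\R$ and $r\ge0$ put
\[
G(m,r)=\P(\abs{m+N}\le r)=\Phi(r-m)+\Phi(r+m)-1.
\]
The test and its power are expressed through the following functions of $t\ge1$ and $c\ge0$:
\begin{equation}\label{eq:g}
v(\theta,t)=H\int_0^ts^{2H-1}\left(e^{\theta s}+e^{\theta(2t-s)}\right)ds,
\qquad
g(\theta,x_0,t,c)=G\left(\frac{x_0e^{\theta t}}{\sqrt{v(\theta,t)}},\frac{e^{t^c}}{\sqrt{v(\theta,t)}}\right).
\end{equation}

The function $G$ is strictly increasing in $r$, and $G(m,r)\le r$ because $\varphi\le1/2$. It is even in $m$ and non-increasing in $\abs m$, because $\varphi(r+m)\le\varphi(r-m)$ for $m\ge0$. For $p\in(0,1)$, let $z_p>0$ be the $p$-quantile of $\abs N$. By the last property and the triangle inequality, the $p$-quantile $q$ of $\abs{m+\sigma N}$, $\sigma>0$, satisfies
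\begin{equation}\label{eq:quantile}
z_p\sigma\le q\le z_p\sigma+\abs m.
\end{equation}

The proof of the main theorem rests on the next lemma.

\begin{lemma}\label{l:average}
Let $t\ge1$ and $\lambda=\abs\theta>0$. Consider the probability measure
\[
\mu(ds)=\lambda e^{-\lambda s}\,ds+e^{-\lambda t}\delta_t(ds)\quad\text{on }(0,t],
\]
which is the law of $\min(\tau,t)$ for an exponential variable $\tau$ with rate $\lambda$. Put
\[
w=\left(\iint R(s,u)\,\mu(ds)\,\mu(du)\right)^{1/2},\qquad W=e^{\lambda t}w.
\]
Then $X_t$ is normal with mean $x_0e^{\theta t}$. Its standard deviation is $w$ if $\theta<0$ and $W$ if $\theta>0$. Moreover,
\begin{equation}\label{eq:bounds}
w\le t^H<W\qquad\text{and}\qquad W\ge e^{\lambda(t-1)}/\sqrt2.
\end{equation}
\end{lemma}

\begin{proof}
Since $B_0=0$ and $\mu$ has mass one, \eqref{eq:solution} reads
\begin{equation}\label{eq:average}
X_t-x_0e^{\theta t}=
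\begin{cases}
\int(B_t-B_{t-s})\,\mu(ds),&\theta<0,\\[2pt]
e^{\lambda t}\int B_s\,\mu(ds),&\theta>0.
\end{cases}
\end{equation}
The centered Gaussian process $B_t-B_{t-s}$, $0\le s\le t$, starts from zero and its increments have the same variances as those of $B$. So it too has covariance $R$, and the law of $X_t$ is as stated.

For $s,u\in(0,t]$ we have $0\le\abs{s-u}\le\max(s,u)$, whence
\[
0<\tfrac12\min(s,u)^{2H}\le R(s,u)\le t^{2H}.
\]
The upper bound gives $w\le t^H$. Keeping only the atom $(t,t)$ in the double integral gives $w^2>e^{-2\lambda t}t^{2H}$. Keeping only the square $[1,t]^2$, which has mass $e^{-2\lambda}$, gives $w^2\ge e^{-2\lambda}/2$.
\end{proof}

\subsection{The test of $H_0\colon\theta\le0$ against $H_1\colon\theta>0$}

Fix a level $\alpha\in(0,1)$. Let $q_t$ be the $(1-\alpha)$-quantile of $\abs{x_0+t^HN}$, that is, of $\abs{X_t}$ when $\theta=0$. By~\eqref{eq:quantile},
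\begin{equation}\label{eq:q}
z_{1-\alpha}t^H\le q_t\le z_{1-\alpha}t^H+\abs{x_0}.
\end{equation}
We first restate the definitions of \cite{KMR} in terms of $q_t$.

\begin{lemma}\label{l:threshold}
There is a largest $t\ge1$, denoted by $t_0$, at which $g(0,x_0,t,0)$ or $g(0,x_0,t,1)$ equals $1-\alpha$. For $t>t_0$, the equation $g(0,x_0,t,c)=1-\alpha$ has the unique solution $c_t=\log\log q_t/\log t\in(0,1)$, and
\[
g(0,x_0,t,Z(t))>1-\alpha\iff\abs{X_t}>q_t.
\]
\end{lemma}

\begin{proof}
Since $v(0,t)=t^{2H}$, the difference $g(0,x_0,t,c)-(1-\alpha)$ has the sign of $e^{t^c}-q_t$. Thus the inequalities $g(0,x_0,t,0)<1-\alpha<g(0,x_0,t,1)$ mean that $e<q_t<e^t$. This fails at $t=1$ and holds for all large $t$, by~\eqref{eq:q}. As $g$ is continuous in $t$, there is a last $t$ at which it fails, and there one of the two inequalities becomes an equality. This point is $t_0$. The other claims follow from $e<q_t<e^t$ and~\eqref{eq:Z}.
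\end{proof}

\begin{algorithm}[{\cite[Algorithm~2.5]{KMR}}]\label{alg:1}
Observe $X_t$ at a time $t>t_0$. Reject $H_0\colon\theta\le0$ if $g(0,x_0,t,Z(t))>1-\alpha$, and accept it otherwise.
\end{algorithm}

\begin{theorem}\label{th:main}
Let $H\in(0,1)$, $x_0\in\R$, $\alpha\in(0,1)$ and $t>t_0$. Denote by $\pi_t(\theta)$ the probability that Algorithm~\ref{alg:1} rejects $H_0$.
\begin{enumerate}[(i)]
\item The test is unbiased: $\pi_t(\theta)\le\pi_t(0)=\alpha$ for $\theta\le0$, and $\pi_t(\theta)>\alpha$ for $\theta>0$.
\item The test is consistent: for every $\theta>0$,
\[
1-\pi_t(\theta)\le\sqrt2\left(z_{1-\alpha}t^H+\abs{x_0}\right)e^{-\theta(t-1)}\to0,\quad\text{as }t\to\infty.
\]
\item Its power at $\theta>0$ is $\pi_t(\theta)=1-g(\theta,x_0,t,c_t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{l:threshold} and~\ref{l:average},
\[
1-\pi_t(\theta)=\P(\abs{X_t}\le q_t)=
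\begin{cases}
G(x_0/W,\;q_t/w),&\theta<0,\\
G(x_0/t^H,\;q_t/t^H)=1-\alpha,&\theta=0,\\
G(x_0/w,\;q_t/W),&\theta>0.
\end{cases}
\]

$(i)$ Recall that $w\le t^H<W$ for every $\theta\ne0$. From each line to the next, the first argument of $G$ does not decrease in modulus and the second does not increase. In the last step the second argument strictly decreases. The monotonicity of $G$ gives the claim.

$(ii)$ The last line is at most $q_t/W$. Apply \eqref{eq:bounds} and~\eqref{eq:q}.

$(iii)$ We have $q_t=e^{t^{c_t}}$, and $W^2=v(\theta,t)$ by Lemma~\ref{l:variance} in the Appendix. Hence the last line equals $g(\theta,x_0,t,c_t)$.
\end{proof}

\begin{remark}
The inequality $e^{\theta s}+e^{\theta(2t-s)}\ge2e^{\theta t}$ gives $v(\theta,t)\ge t^{2H}e^{\theta t}$. For $\theta>0$ we therefore also have $1-\pi_t(\theta)\le q_t/W\le(z_{1-\alpha}+\abs{x_0})e^{-\theta t/2}$. This bound does not depend on $H$. It shows that the test is consistent against moving alternatives $\theta_t$ whenever $t\theta_t\to\infty$.
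\end{remark}

\subsection{The test of $H_0\colon\theta\ge\theta_0$ against $H_1\colon\theta\le0$}

Let $\theta_0\in(0,1)$, and let $\tilde q_t$ be the $\alpha$-quantile of $\abs{X_t}$ when $\theta=\theta_0$. By \eqref{eq:quantile} and \eqref{eq:bounds},
\begin{equation}\label{eq:q2}
z_\alpha e^{\theta_0(t-1)}/\sqrt2\le\tilde q_t\le\left(z_\alpha t^H+\abs{x_0}\right)e^{\theta_0t},
\end{equation}
so $e<\tilde q_t<e^t$ for all large $t$. By Lemma~\ref{l:variance}, $g(\theta_0,x_0,t,c)-\alpha$ has the sign of $e^{t^c}-\tilde q_t$. Apart from the continuity of $g$, these are the two facts used in the proof of Lemma~\ref{l:threshold}. Hence there is a largest $t\ge1$, denoted by $\tilde t_0$, at which $g(\theta_0,x_0,t,0)$ or $g(\theta_0,x_0,t,1)$ equals $\alpha$. For $t>\tilde t_0$, the equation $g(\theta_0,x_0,t,c)=\alpha$ has the unique solution $\tilde c_t=\log\log\tilde q_t/\log t\in(0,1)$, and the following rule rejects exactly when $\abs{X_t}<\tilde q_t$.

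\begin{algorithm}[{\cite[Algorithm~2.8]{KMR}}]\label{alg:2}
Observe $X_t$ at a time $t>\tilde t_0$. Reject $H_0\colon\theta\ge\theta_0$ if $g(\theta_0,x_0,t,Z(t))<\alpha$, and accept it otherwise.
\end{algorithm}

\begin{theorem}
For $t>\tilde t_0$, Algorithm~\ref{alg:2} is an unbiased test of level $\alpha$, with power $g(\theta,x_0,t,\tilde c_t)$ at $\theta\le0$. The power tends to $1$ as $t\to\infty$, uniformly in $\theta\le0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:variance} and \eqref{eq:reflection}, the probability of rejection is
\[
\P(\abs{X_t}<\tilde q_t)=g(\theta,x_0,t,\tilde c_t)
=G\left(\frac{x_0}{\sqrt{v(-\theta,t)}},\frac{\tilde q_t}{\sqrt{v(\theta,t)}}\right).
\]
The integrand in \eqref{eq:g} strictly increases with $\theta$, so this probability strictly decreases with $\theta$. It equals $\alpha$ at $\theta_0$, which proves unbiasedness. Among all $\theta\le0$, the probability of a type~II error is largest at $\theta=0$. There it is at most $(\abs{x_0}+t^H)/\tilde q_t$ by Markov's inequality, and this tends to zero by~\eqref{eq:q2}.
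\end{proof}

\section{Appendix}

\subsection{The variance of the fractional Ornstein--Uhlenbeck process}

Replacing $\theta$ by $-\theta$ and multiplying by $e^{2\theta t}$ interchanges the two exponentials in the definition of $v$. Thus
\begin{equation}\label{eq:reflection}
v(\theta,t)=e^{2\theta t}v(-\theta,t).
\end{equation}

\begin{lemma}\label{l:variance}
For all $\theta\in\R$ and $t\ge1$, $\var X_t=v(\theta,t)$.
\end{lemma}

\begin{proof}
For $\theta=0$ both sides equal $t^{2H}$. Otherwise, by Lemma~\ref{l:average} and \eqref{eq:reflection}, it is enough to show that $w^2=v(-\lambda,t)$. Let $S,S'$ be independent with law $\mu$. By symmetry and the tail formula for moments,
\[
w^2=\E R(S,S')=\E S^{2H}-\E(S-S')_+^{2H}
=2H\int_0^ts^{2H-1}\bigl(\P(S>s)-\P(S>S'+s)\bigr)\,ds.
\]
Let $0<s<t$. Then $\P(S>s)=e^{-\lambda s}$. The event $S>S'+s$ forces $S'<t-s$, so
\[
\P(S>S'+s)=\int_0^{t-s}\lambda e^{-\lambda u}e^{-\lambda(u+s)}\,du
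=\tfrac12\left(e^{-\lambda s}-e^{-\lambda(2t-s)}\right).
\]
The difference of the two probabilities is $\frac12\left(e^{-\lambda s}+e^{-\lambda(2t-s)}\right)$, and therefore $w^2=v(-\lambda,t)$.
\end{proof}

\end{document}
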